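# Grid Layouts of Bounded-Degree Planar Graphs in Area $O(n\log n\log\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every $n$-vertex planar graph of bounded degree has a one-to-one embedding in an $O(\sqrt n)\times O(\sqrt n)$ mesh with congestion $O(\sqrt{\log n\log\log n})$. Recursive separation gives congestion $O(\log n)$. Our construction is also recursive, but most of its steps do not pay for all the edges they cut. They pay only for the edges that must be shifted to make adjacent parts line up.

We obtain three consequences. (1) The total edge length is $O(n\sqrt{\log n\log\log n})$, while some planar graphs of degree four need $\Omega(n\sqrt{\log n})$ in every placement on distinct grid points. (2) Every planar graph of degree at most four has a VLSI layout, with wire crossings allowed, of area $O(n\log n\log\log n)$. This improves the $O(n\log^2 n)$ bound of Leiserson and Valiant, and is within a $\log\log n$ factor of Leighton's lower bound. (3) Under the same degree restrictions, the upper bounds extend to graphs with a fixed excluded minor, and to all graphs when $n$ is replaced by $n$ plus the crossing number.

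## 1 Introduction

This paper studies how much is lost when a graph is embedded in a two-dimensional mesh by divide-and-conquer. The usual method cuts the graph in two, gives each part its own rectangle, and continues recursively. The parts are placed independently, so each cut edge is charged the diameter of the current rectangle.

A bounded-degree planar graph has balanced cuts of $O(\sqrt n)$ edges [LT79]. Each level of the recursion therefore adds a constant to the congestion. The outcome is congestion $O(\log n)$, and area $O(n\log^2 n)$ once the wires are given separate tracks [Les80, Va81]. Smaller separators are not available, as the square mesh shows. Nor can separator sizes alone give a better bound: Leighton [Lei84] constructed non-planar graphs with $O(\sqrt n)$-separators that require area $\Omega(n\log^2 n)$.

We instead keep track of where the cut edges meet the boundary of each part. We begin with a drawing obtained from a circle packing, and cut it into rectangular cells. Suppose that the two halves of a cell need space in nearly the proportion in which they share the boundary edges. Then their layouts almost fit together, and a narrow channel repairs the difference. If the proportions differ considerably, a wide channel is needed, but an entropy potential drops. The squares of the charges sum to $O(n\log\log n)$ over the *entire* recursion. By the Cauchy–Schwarz inequality, the recursion depth then enters the congestion only through its square root.

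### 1.1 Results

An *embedding* of a graph in a mesh maps the vertices to distinct nodes, and each edge to a path between the images of its endpoints. Its *congestion* is the largest number of paths that use one link. We prove the following, with constants that depend on the degree bound.

1. Every bounded-degree planar graph embeds in an $O(\sqrt n)\times O(\sqrt n)$ mesh with congestion $O(\sqrt{\log n\log\log n})$. The total edge length is thus $O(n\sqrt{\log n\log\log n})$.
2. There are planar graphs of degree four for which every one-to-one placement in $\mathbb Z^2$ has total edge length $\Omega(n\sqrt{\log n})$.
3. Every planar graph of degree at most four has a VLSI layout of area $O(n\log n\log\log n)$.
4. Planarity may be dropped from (1) and (3) if $n$ is replaced by $n+\mathrm{cr}(G)$, where $\mathrm{cr}(G)$ is the crossing number. For graphs with a fixed excluded minor, (1) and (3) hold as stated, with constants that also depend on the minor.

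The worst-case area of planar graphs is thereby determined up to a factor of $\log\log n$, and the worst-case total length up to a factor of $\sqrt{\log\log n}$. We do not close these gaps. Our theorems concern the existence of layouts, and we make no claim about running time.

### 1.2 Comparison to prior work

Our starting point is the treatment of mesh embeddings by Even, Naor, Rao and Schieber [ENRS00]. They decompose the graph using a spreading metric, and place the vertices along a space-filling curve. Their recursion accepts an expensive cut only in exchange for progress, and ours follows that principle. Section 4 adapts their method of balancing a decomposition tree. Rotter and Vygen [RV13] showed that passing through a linear order can itself lose a factor of $\Theta(\log n)$. This is why we retain two-dimensional information throughout.

The area bound $O(n\log^2 n)$ is due to Leiserson [Les80] and Valiant [Va81]. Leighton [Lei84] proved that the tree of meshes, a planar graph, needs area $\Omega(n\log n)$. To our knowledge neither bound has since been improved. Bhatt and Leighton [BL84] developed the general decomposition-tree framework for layouts. Matsubayashi [Ma15] gave separator-based embeddings in meshes of any fixed dimension. For bounded-degree planar graphs in two dimensions his congestion is $O(\log n)$. Our lower bound uses a variant of Leighton's graph, but allows wires to overlap freely.

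Several ingredients come from elsewhere. Miller, Teng, Thurston and Vavasis [MTTV97] derive separators from a square-integrable density attached to a packing. Differences of nested boxes are used as in [AMNSW98], and shifting wires in order through a channel is river routing [DKSSU81]. Lemma 3 is a one-dimensional form of Dorronsoro's estimate [Do85]. Lemma 4 is related to the summation conditions for weights in [FKP91]. We prove both lemmas.

Section 2 states the general theorem. Section 3 partitions a drawing into cells, and Section 4 balances the partition. Section 5 turns the balanced tree into an embedding. Section 6 contains the applications and the lower bound.

## 2 The embedding paradigm

Let $G$ have maximum degree $\Delta$. Suppose it is drawn with straight edges, and with its vertices at distinct interior points of the unit square $Q_0$. A *density* is a bounded Borel function $w\ge1$ on $Q_0$ that equals $1$ on the boundary. We extend it by zero outside $Q_0$. For a horizontal or vertical segment $I$, let $|I|$ be its Euclidean length, and let $\ell(I)=\int_I w$. We require three properties, for a constant $c$ and a parameter $\tau\ge4$.

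**Crossing guarantee.** Every horizontal or vertical segment $I\subseteq Q_0$ meets at most $c(1+\ell(I))$ edges.

**Volume bound.** $\int_{Q_0}w^2\le\tau$.

**Resolution bound.** Call a vertex *$\rho$-crowded* if another vertex lies within distance $\rho$ of it. Let $N(\rho)$ be the largest number of $\rho$-crowded vertices at pairwise distances greater than $\rho$. Then $N(2)+N(1)+N(1/2)+\cdots\le\tau$.

**Theorem 1:** If $G$ has a drawing and a density with these properties, then $G$ embeds in an $O(\sqrt\tau)\times O(\sqrt\tau)$ mesh with congestion $O(\sqrt{\log\tau\log\log\tau})$.

**Remarks:**

1. In Sections 2–5, the constants in $O(\cdot)$ depend only on $c$ and $\Delta$.
2. The density is not assumed to be close to uniform. Its values may range over exponentially many orders of magnitude.

## 3 Partitioning the drawing

We divide $Q_0$ recursively into rectangles called *cells*. A cell with at most one vertex is a *leaf*. Any other cell $R$ is cut across its longer side, somewhere in the middle third, into children $R_0$ and $R_1$. The *dividing segment* will avoid the vertices, and its endpoints will avoid the edges.

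Write $|R|$ for the area of $R$ and $d(R)$ for its diameter. Put $\lambda_i=|R_i|/|R|\in[1/3,2/3]$. Every cell has aspect ratio at most $3$, and areas decrease geometrically along nested cells. Comparing areas gives the following packing property.

**(P)** A set of diameter $O(\rho)$ meets $O(1)$ cells whose diameter lies in $[\rho/2,\rho]$.

A non-leaf cell of diameter at most $\rho$ contains a $\rho$-crowded vertex. By (P) and the resolution bound, there are $O(\tau)$ cells in all.

Define $a(R)=|R|^{-1/2}\int_R w$. The vector $(a(R_0),a(R_1))$ has component $a(R)$ along the unit vector $(\sqrt{\lambda_0},\sqrt{\lambda_1})$. Let $h(R)$ be the length of its orthogonal component, with $h(R)=0$ for a leaf. Then

$$a(R_0)^2+a(R_1)^2=a(R)^2+h(R)^2,\qquad \big|a(R_i)-\sqrt{\lambda_i}\,a(R)\big|\le h(R).\tag{1}$$

Since $a(R)^2\le\int_Rw^2$, telescoping gives $\sum_Rh(R)^2\le\tau$.

For a segment $I$, let $F$ be a primitive of $w$ along $I$. Let $\beta(I)$ be the distance, in the maximum norm on $I$, from $F$ to the affine functions. This quantity is monotone under inclusion. Also, $F$ stays within $2\beta(I)$ of its chord, so

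$$\Big|\ell(I')-\frac{|I'|}{|I|}\,\ell(I)\Big|\le4\beta(I)\qquad\text{for all segments }I'\subseteq I.\tag{2}$$

**Theorem 2:** The dividing segments, and numbers $\nu(R)\ge1+h(R)^2$, can be chosen so that $\sum_R\nu(R)=O(\tau)$ and the following hold, where $q(R)=\sqrt{a(R)^2+\nu(R)}$.

(i) $\beta(I)^2\le\nu(R)$ for each side $I$ of $R$.

(ii) $\ell(I)=O(q(R))$ for each side $I$ of $R$, and for its dividing segment.

**Proof:** Let $\mathcal J$ be the union of the two dyadic systems $\{2^{-i}[j,j+1]\}$ and $\{2^{-i}([j,j+1]+(-1)^i/3)\}$, where $i,j\in\mathbb Z$. At scale $2^{-i}$, their endpoints are at least $2^{-i}/3$ apart. Hence every interval $I$ lies in some $J\in\mathcal J$ with $|J|\le6|I|$. We use the following lemma, proved below.

**Lemma 3:** For every $x$,
$$\sum_{J\in\mathcal J}\frac{\beta(\{x\}\times J)^2}{|J|}=O\Big(\int w(x,y)^2\,dy\Big).$$

Consider a cell $R=X\times Y$ that is to be cut vertically. The horizontal case is symmetric. Let $\Phi_R(x)$ be the sum of $\beta(\{x\}\times J)^2$ over all $J\in\mathcal J$ that meet $Y$ and have $|J|\le6|Y|$. Write $\bar w(R)$ for the average of $w$ on $R$. By Markov's inequality, a positive-measure set of points $x$ in the middle third of $X$ satisfies both

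$$\ell(\{x\}\times Y)\le9|Y|\,\bar w(R)\qquad\text{and}\qquad\Phi_R(x)\le\frac9{|X|}\int_X\Phi_R.\tag{3}$$

Choose such a point $x_R$, avoiding the finitely many positions excluded earlier. The first inequality gives (ii) for the dividing segment.

Sum the second inequality over the cells. For fixed $x$ and $J$, the coefficient of $\beta(\{x\}\times J)^2$ is a sum of terms $O(1/d(R))$, over cells of diameter at least $|J|/6$ that meet $\{x\}\times J$. By (P), this coefficient is $O(1/|J|)$. Lemma 3 and the volume bound give $\sum_R\Phi_R(x_R)=O(\tau)$.

A vertical side $I$ of a cell either lies on the boundary of $Q_0$, where $\beta(I)=0$, or lies on the dividing segment of an ancestor $R$. In the second case it is contained in a segment $\{x_R\}\times J$, of length at most $6|I|$, that is counted in $\Phi_R(x_R)$. By (P), each pair $(R,J)$ serves $O(1)$ sides. Consequently,

$$g(R)=h(R)+\sum_{I\text{ a side of }R}\beta(I)\qquad\text{satisfies}\qquad\sum_Rg(R)^2=O(\tau).$$

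For a side $I$ of $R$, define its excess $e(I,R)=\max\{0,\ \ell(I)-9|I|\bar w(R)\}$. This is zero on the boundary of $Q_0$. Otherwise, let $R^0\supset R^1\supset\dots\supset R^j=R$ be the chain of cells that starts at the ancestor whose dividing segment contains $I$.

Follow the average of $w$ on the side containing $I$, and its average on the cell, down this chain. By (1) and (2), each changes by $O(g(R^i)/d(R^i))$ in the step from $R^i$ to $R^{i+1}$. Starting from (3), we obtain

$$e(I,R)=O\Big(\sum_{i<j}g(R^i)\frac{d(R)}{d(R^i)}\Big),\qquad\text{and so}\qquad e(I,R)^2=O\Big(\sum_{i<j}g(R^i)^2\Big(\frac{d(R)}{d(R^i)}\Big)^{3/2}\Big)$$

by Cauchy–Schwarz. A fixed cell $P$ occurs as $R^i$ only for cells $R$ that touch its boundary or its dividing segment. By (P), there are $O(2^k)$ of these with $d(R)/d(P)\in[2^{-k-1},2^{-k}]$. Since $\sum_k2^k2^{-3k/2}$ converges, the squares of all the excesses sum to $O(\tau)$.

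Set $\nu(R)=1+g(R)^2+\sum_Ie(I,R)^2$. As $|I|\bar w(R)=O(a(R))$, all the claims follow. □

**Proof of Lemma 3:** Treat each dyadic system separately. Let $c_J$ be the coefficients of $w(x,\cdot)$ with respect to the orthonormal Haar functions of the system. On $J$, the primitive minus its chord is a sum of tent functions, one for each dyadic $J'\subseteq J$, of height $|c_{J'}||J'|^{1/2}/2$. Tents of the same scale have disjoint interiors. Hence

$$\frac{\beta(\{x\}\times J)^2}{|J|}\le\Big(\sum_{k\ge0}2^{-k/2}\max_{|J'|=2^{-k}|J|}|c_{J'}|\Big)^2=O\Big(\sum_{k\ge0}2^{-k/2}\sum_{|J'|=2^{-k}|J|}c_{J'}^2\Big),$$

where $J'$ ranges over dyadic subintervals of $J$. Sum over $J$ and apply Bessel's inequality. □

We now assign to every region $Z$ a *mass*, which will determine its share of the layout:

$$m(Z)=\int_Zw^2+\sum_R\nu(R)\frac{|Z\cap R|}{|R|}.$$

Then $m(Q_0)=O(\tau)$. For every cell $R$, and each child $R_i$ of it,

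$$m(R)\ge a(R)^2+\sum_{R'\subseteq R}\nu(R')\ge q(R)^2\ge1,\qquad q(R)^2\le21\,m(R_i).\tag{4}$$

The last inequality holds because $m(R_i)\ge a(R_i)^2+\nu(R)/3$, while (1) gives $a(R)^2\le6a(R_i)^2+6h(R)^2$. Put

$$L=3+\log_2m(Q_0),\qquad\Lambda=L\ln L.$$

The *imbalance* of a non-leaf cell is $\eta(R)=|m(R_0)/m(R)-\lambda_0|$. The following lemma is the source of our saving.

**Lemma 4:** [Imbalance Lemma] For every cell $Q$,
$$\sum_{R\subseteq Q}\eta(R)^2a(R)^2=O(m(Q)\log L),$$
where the sum is over non-leaf cells.

**Proof:** For $0\le x\le y$ and $y>0$, define

$$B(x,y)=\Big(x+\frac yL\Big)\ln\frac{2y}{x+y/L}.$$

Then $0\le B\le y$ and $\partial B/\partial x\le\ln(2L)$.

Fix a non-leaf cell $R$. Let $x_i=a(R_i)^2$, $y_i=m(R_i)$ and $z_i=x_i+y_i/L$. Let $x,y,z$ be the respective sums over $i=0,1$, and put $\theta=x_0/x$ and $\alpha_i=y_i/y$. The inequality $u\ln(u/v)\ge2(u-\sqrt{uv})$ gives

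$$B(x,y)-\sum_iB(x_i,y_i)=\sum_iz_i\ln\frac{z_i}{\alpha_iz}\ \ge\ \sum_i\big(\sqrt{z_i}-\sqrt{\alpha_iz}\big)^2.$$

Here $|z_i-\alpha_iz|=|\theta-\alpha_0|x$, and both $z_i$ and $\alpha_iz$ are at most $x+y_i/L$. Thus each term on the right is at least

$$\frac{(\theta-\alpha_0)^2x^2}{4(x+y_i/L)}\ \ge\ \frac14\Big((\theta-\alpha_0)^2x-\frac{y_i}L\Big).$$

Use the term of the lighter child. Since $x=a(R)^2+h(R)^2$, we get

$$(\theta-\alpha_0)^2x\le4\Big(B(a(R)^2,m(R))-\sum_iB(a(R_i)^2,m(R_i))\Big)+4h(R)^2\ln(2L)+\frac{\min_iy_i}L.$$

Sum this over $R\subseteq Q$. The first term telescopes to at most $4m(Q)$. By (4), the second sums to $O(m(Q)\log L)$. Each leaf lies in at most $L$ lighter children, because masses are at least $1$. So the third term sums to at most $m(Q)$.

Finally, $(\sqrt\theta,\sqrt{1-\theta})$ and $(\sqrt{\lambda_0},\sqrt{\lambda_1})$ are unit vectors, and the sine of the angle between them is $h(R)/\sqrt x$. The identity $\cos^2\phi-\cos^2\psi=\sin(\psi-\phi)\sin(\psi+\phi)$ gives $(\theta-\lambda_0)^2x\le h(R)^2$. Therefore $\eta(R)^2a(R)^2\le2(\theta-\alpha_0)^2x+2h(R)^2$, and the lemma follows. □

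## 4 Balanced decomposition trees

The tree of cells may be deep, and two siblings may have very different masses. We regroup it into a balanced binary tree.

A *port* is a point where an edge passes from one leaf cell into another. The *terminals* of a union of leaf cells are the ports that have exactly one of their two leaf cells in the union. By Theorem 2 and the crossing guarantee, the boundary and the dividing segment of $R$ carry $O(q(R))$ ports.

Call a non-leaf cell *balanced* if each child has at least $1/6$ of its mass. An unbalanced cell has $\eta(R)\ge1/6$. The *run* of an unbalanced cell $R^1$ is the chain $R^1\supset\dots\supset R^{r+1}$ obtained by following heavier children until a balanced cell or a leaf is reached. A *ring* is a difference $R^i\setminus R^j$ of cells in a run, with $i<j$. It is the union of the lighter children of $R^i,\dots,R^{j-1}$.

A *piece* is a cell, a ring, or a *blank*. A blank has mass but no region. Pieces are *opened* as follows, and an opening may *charge* some cells.

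(a) A balanced cell is replaced by its children, and is charged.

(b) A leaf cell or a blank gives half of its mass to a new blank.

(c) An unbalanced cell $R^1$ is replaced by the ring $R^1\setminus R^{r+1}$ and the cell $R^{r+1}$. We charge $R^1$ and $R^r$.

(d) For a ring $R^i\setminus R^j$, choose $i\le k<j$ so that $R^i\setminus R^k$ and $R^{k+1}\setminus R^j$ each have at most half of its mass. The ring is replaced by these two rings, omitting empty ones, and by the lighter child of $R^k$. We charge $R^k$.

Each node $t$ of the new tree holds a set of pieces, of total mass $m(t)$. Its terminals are those of the union of its pieces. The root holds $Q_0$. There are three kinds of nodes.

- A node holding just one leaf cell, or just one blank, is a leaf.
- A node holding just one balanced cell is *plain*. Its children hold the two children of that cell. Nothing is charged.
- Every other node is *mixed*. While one of its pieces has mass greater than $0.9\,m(t)$, we open that piece. We then distribute the pieces between two children.

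The distribution at a mixed node is done as follows. If the last opening had type (a), the child cell with the larger value of $a(\cdot)$ is placed alone. If it had type (b), the piece that was halved is placed alone. In all other cases, we take pieces in decreasing order of mass until their total reaches $m(t)/10$. The remaining pieces go to the second child.

Let $b(t)$ be the sum, over the pieces of $t$, of their numbers of terminals, plus the sum of $a(R)$ over the pieces that are cells. For a mixed node with children $t_0,t_1$, define

$$k(t)=1+b(t_0)+b(t_1),\qquad c(t)=1+\sum_{R\text{ charged at }t}q(R).$$

Below, $u\preceq t$ means that $u$ is in the subtree of $t$, including $t$ itself.

**Lemma 5:** A mixed node makes at most three openings. Every child has between $1/10$ and $9/10$ of the mass of its parent, and every node has mass at least $1/2$. For every node $t$, the subtree of $t$ has $O(m(t))$ nodes, and

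$$\sum_{u\preceq t}m(u)=O(Lm(t)),\qquad b(t)=O\big(\sqrt{Lm(t)}\big).$$

For a mixed node, $k(t)\le b(t)+O(c(t))$.

**Proof:** No further opening follows (a) or (b). After (d), only the new cell can be too heavy. After (c), the next opening, if any, has type (a) or (b), or opens the new ring. In the last case, all the resulting pieces have mass at most $m(t)/2$. So there are at most three openings. The rules for distributing the pieces give the stated fractions.

A piece of mass less than $1$ arises only by halving the sole piece present, and both halves then become leaves. Thus all masses are at least $1/2$. The depth is therefore $O(L)$, which gives the bound on $\sum m(u)$. The bound on the number of nodes follows as well.

Each node holds $O(L)$ pieces. By (4), a piece of mass $M$ contributes $O(\sqrt M)$ to $b(t)$. For a ring $R^i\setminus R^j$, this uses the fact that it contains a child of $R^i$ and a child of $R^{j-1}$. Cauchy–Schwarz now bounds $b(t)$.

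Lastly, an opening creates terminals only on the boundary or dividing segment of a charged cell $R$. Every new cell is a child $R_i$ of such a cell, and $a(R_i)\le q(R)$ by (1). □

For a plain node $u$, we write $a(u)$, $\nu(u)$ and $\eta(u)$ for the values at its cell.

**Theorem 6:** For every node $t$,

$$\sum_{u\preceq t\text{ plain}}\big(\eta(u)^2a(u)^2+\nu(u)\big)=O(m(t)\log L),\qquad\sum_{u\preceq t\text{ mixed}}k(u)\sqrt{m(u)}=O\big(\sqrt\Lambda\,m(t)\big).$$

**Proof:** Assume that $t$ is not a leaf. Its *base cells* are its pieces that are cells, together with the lighter children that make up its rings. They have disjoint interiors and total mass at most $m(t)$. By Lemma 4 and (4), the sum of $\eta(R)^2a(R)^2+\nu(R)$ over all non-leaf cells contained in base cells is $O(m(t)\log L)$. This proves the first bound.

Next we show that

$$\sum_{u\preceq t\text{ mixed}}c(u)^2=O(m(t)\log L).\tag{5}$$

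Each cell is charged at most three times, and each node makes $O(1)$ charges. It therefore suffices to bound the sum of $q(R)^2$ over the cells charged in the subtree of $t$.

Consider first the unbalanced ones. If such a cell $R$ is contained in a base cell, then $q(R)^2\le36\eta(R)^2a(R)^2+\nu(R)$. Otherwise $R$ lies on the run of a ring of $t$. Its lighter child is then a base cell, whose mass is at least $q(R)^2/21$ by (4). Together, the unbalanced cells contribute $U=O(m(t)\log L)$.

Let $V$ be the contribution of the balanced ones. A balanced cell that is placed alone becomes a plain node and is not charged. Hence a charged balanced cell $R$ has one of three origins.

- It is a piece of $t$. Then $a(R)^2\le m(R)$.
- It was produced by (c) or (d), which charged its unbalanced parent $P$. Then $a(R)^2\le q(P)^2$.
- It was produced by (a) from a charged balanced parent $P$, as the child with the smaller value of $a(\cdot)$. Then $a(R)^2\le q(P)^2/2$ by (1).

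Adding the terms $\nu(R)$, we get $V\le2m(t)+2U+V/2$. This proves (5).

Let $X$ be the second sum in the theorem. By Lemma 5,

$$X\le\sum b(u)\sqrt{m(u)}+O\Big(\sum c(u)\sqrt{m(u)}\Big),$$

where both sums are over the mixed nodes $u\preceq t$. In the first sum, the node $t$ contributes $O(\sqrt L\,m(t))$. The other nodes with a mixed parent contribute at most $\sqrt{0.9}\,X$. A mixed node with a plain parent holds a single unbalanced cell and charges it, so it has $b(u)=O(c(u))$. Therefore

$$X=O\Big(\sqrt L\,m(t)+\Big(\sum c(u)^2\Big)^{1/2}\Big(\sum m(u)\Big)^{1/2}\Big)=O\big(\sqrt\Lambda\,m(t)\big).\qquad\Box$$

## 5 The generic layout

We compute a size for each node bottom-up, and then assign rectangles top-down. Fix the constants

$$T=171e^{38},\qquad p=\lceil\log_{19/18}T\rceil,\qquad C_0=11\sqrt T,\qquad C_1=12pC_0.$$

Let $K$ be a constant that is sufficiently large in terms of these, $c$ and $\Delta$.

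**Sizes.** For a leaf, set $s(t)=\sqrt{K\Lambda m(t)}$. For any other node, put

$$\bar s(t)=\sqrt{s(t_0)^2+s(t_1)^2},\qquad\sigma_i=\frac{s(t_i)^2}{\bar s(t)^2},\qquad s(t)=\bar s(t)+C_1k(t).$$

For mixed nodes, $k(t)$ was defined in Section 4. For a plain node, with $t_i$ holding $R_i$, define

$$\delta(t)=|\sigma_0-\lambda_0|,\qquad k(t)=\delta(t)a(t)+\sqrt{\nu(t)}.$$

In both cases, $1\le k(t)=O(\sqrt{Lm(t)})$.

**Lemma 7:** Every node satisfies $K\Lambda m(t)\le s(t)^2\le2K\Lambda m(t)$. In particular, $1/19\le\sigma_i\le18/19$.

**Proof:** Let $\xi(u)=s(u)^2/(K\Lambda m(u))$. Clearly $\xi\ge1$. Assume inductively that $\xi\le2$ at all proper descendants of $t$.

For an internal node $u\preceq t$, write $\alpha_i=m(u_i)/m(u)$, $\xi_i=\xi(u_i)$ and $\bar\xi=\alpha_0\xi_0+\alpha_1\xi_1$. Then

$$m(u)\alpha_0\alpha_1(\xi_0-\xi_1)^2=\sum_im(u_i)(2-\xi_i)^2-m(u)(2-\bar\xi)^2.$$

For $u\ne t$ we have $\bar\xi\le\xi(u)\le2$. So these quantities sum to at most $m(t)$, by telescoping.

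At a plain node, $\delta(u)\le\eta(u)+\alpha_0\alpha_1|\xi_0-\xi_1|$ and $a(u)^2\le m(u)$. With Theorem 6, it follows that $\sum k(u)^2=O(m(t)\log L)$ over the plain nodes $u\preceq t$. Cauchy–Schwarz, Lemma 5 and the second part of Theorem 6 now give

$$\sum_{u\preceq t\text{ internal}}k(u)\sqrt{m(u)}=O\big(\sqrt\Lambda\,m(t)\big),$$

with a constant independent of $K$.

For large $K$ we have $C_1k(u)\le\bar s(u)$. Hence $s(u)^2-\bar s(u)^2\le3C_1k(u)\sqrt{2K\Lambda m(u)}$. Summing over the subtree,

$$s(t)^2\le K\Lambda m(t)+O\big(C_1\sqrt K\Lambda m(t)\big)\le2K\Lambda m(t).$$

The bounds on $\sigma_i$ hold because sibling masses differ by a factor of at most $9$. □

**Frames.** Call a family of points or curves *sparse* if each axis-parallel unit square meets $O(1)$ of them. Let $P$ be a rectangle of aspect ratio at most $T$, with shorter side at least $4\kappa$, where $\kappa\ge1$. Let $P'$ be the concentric similar rectangle whose shorter side is smaller by $2\kappa$. The region between them is a *frame of width $\kappa$*. Removing it preserves the aspect ratio, and decreases the square root of the area by at most $2\kappa\sqrt T$.

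**Lemma 8:** Suppose that a sparse set of points on $\partial P\cup\partial P'$ is divided into pairs. Project each pair radially to $\partial P$, and join it by an arc of $\partial P$. If each point of $\partial P$ lies in $O(\kappa)$ arcs, then the pairs can be joined inside the frame by a sparse family of polygonal curves.

**Proof:** Color the arcs with $O(\kappa)$ colors so that arcs of one color are disjoint. To do so, give separate colors to the arcs through one point, and color the rest greedily as intervals.

The frame contains $\lfloor\kappa\rfloor$ concentric similar copies of $\partial P$ at mutual distances at least $1$. Assign $O(1)$ colors to each copy. Join each pair by two radial segments and by its arc, drawn on the copy assigned to its color. A unit square meets $O(1)$ of these arcs. Its part inside the frame projects radially to a set of diameter $O(1)$ on either boundary. So it also meets $O(1)$ radial segments. □

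**Rectangles.** Each node $t$ receives a rectangle $P(t)$. Let $S(t)$ be the square root of its area. At an internal node we do the following, for a width $\kappa(t)$ specified below.

1. Remove a frame of width $\kappa(t)$ from $P(t)$.
2. Cut what remains into two rectangles with area fractions $\sigma_0,\sigma_1$.
3. Remove a frame of width $\kappa(t)$ from each. The results are $P(t_0)$ and $P(t_1)$.

As long as the aspect ratios are at most $T$, this gives

$$S(t_i)\ge\sqrt{\sigma_i}\,\big(S(t)-C_0\kappa(t)\big).\tag{6}$$

A *long cut* divides the longer side of the rectangle. An *aligned cut* is available at plain nodes. It has the direction of the cell's dividing segment, and keeps the children in the same order. Aligned cuts are cheap but may let the aspect ratio drift, and long cuts restore it. We alternate between the two using a *credit* $\gamma(t)\in[0,p]$.

- A mixed node makes a long cut with $\kappa(t)=k(t)$. Its plain children start in *recovery mode* with credit $p$.
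- A plain node in recovery mode makes a long cut with $\kappa(t)=a(t)+k(t)$. Its plain children get credit $\gamma(t)-1$. If this is $0$, they switch to *aligned mode*.
- A plain node in aligned mode makes an aligned cut with $\kappa(t)=k(t)$. Its plain children get credit $\min\{p,\gamma(t)+p\delta(t)\}$. If this is $p$, they switch to recovery mode.

The root receives a square of side $s(\text{root})+C_0p\,a(Q_0)$, and starts in recovery mode with credit $p$ if it is plain. By Lemma 7, this side is $O(\sqrt{\Lambda\tau})$.

**Lemma 9:** The construction is well defined, and all its rectangles have aspect ratio at most $T$. Every node satisfies $S(t)\ge s(t)$, and every plain node satisfies $S(t)\ge s(t)+C_0\gamma(t)a(t)$.

**Proof:** A long cut turns aspect ratio $A$ into at most $\max\{18A/19,\,19\}$. It therefore preserves the bound $T$, and $p$ consecutive long cuts reduce the aspect ratio to at most $19$. Every sequence of aligned cuts thus begins with aspect ratio at most $19$.

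During such a sequence, consider the width-to-height ratio of the rectangle divided by that of the cell. Initially this quotient is within a factor $57$ of $1$. Each aligned cut changes its logarithm by $|\ln(\sigma_i/\lambda_i)|\le19\delta(t)$. The values $\delta(t)$ in the sequence sum to less than $2$. Hence the aspect ratio stays below $3\cdot57e^{38}=T$.

We prove the size bounds from the root down. Since $\kappa(t)=O(\sqrt{Lm(t)})$ and $S(t)\ge\sqrt{K\Lambda m(t)}$, all three frames fit when $K$ is large. Note that $s(t_i)=\sqrt{\sigma_i}\,\bar s(t)$ and $5\sqrt{\sigma_i}\ge1$.

If $t$ is mixed, then (6) gives $S(t_i)\ge s(t_i)+\sqrt{\sigma_i}(C_1-C_0)k(t)$. A plain child has $a(t_i)\le k(t)$, so this suffices.

If $t$ is plain with cell $R$, let $\gamma'$ be the credit prescribed for its children. In both modes,

$$\gamma(t)a(t)-\kappa(t)\ge\gamma'a(t)-(p+1)k(t).$$

By (1), $a(R_i)\le\sqrt{\sigma_i}\,(a(t)+10k(t))$. Substituting in (6), and using $C_1\ge C_0(11p+1)$, we get

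$$S(t_i)\ge s(t_i)+\sqrt{\sigma_i}\,C_0\big(\gamma'a(t)+10p\,k(t)\big)\ge s(t_i)+C_0\gamma'a(R_i).\qquad\Box$$

**Proof of Theorem 1:** We first position the terminals of each node $t$ on $\partial P(t)$.

Suppose that $t$ holds a single cell. Map each side $I$ of the cell to the corresponding side of $P(t)$. A point that is preceded by a fraction $f$ of $\ell(I)$ goes to the point at fraction $f$ of that side. We call these positions *canonical*. They are sparse by the crossing guarantee, because $\ell(I)=O(\sqrt{m(t)})$ is smaller than the side of $P(t)$. For all other nodes, space the terminals evenly, in any order. These positions are sparse by Lemma 5.

At each internal node we must connect the positions of every terminal on $\partial P(t)$, $\partial P(t_0)$ and $\partial P(t_1)$.

*Long cuts.* Here there are $O(\kappa(t))$ terminals in total. Spread those shared by the two children evenly along the cut. Use the first frame to bring each terminal of $t$ to the part that belongs to its child, spreading them evenly along the side opposite the cut. Use the other two frames to reach the positions required by the children. Lemma 8 applies to all three frames.

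*Aligned cuts.* Say the cut is vertical. Put the terminals of the children in canonical position on the two rectangles formed by the cut. The two positions of a shared terminal coincide, and the two inner frames are crossed radially. In the first frame, the terminals on the left and right sides also move radially.

Consider the top side $I$ of the cell. The bottom side is treated in the same way. Let $\theta$ be the fraction of $\ell(I)$ that belongs to $R_0$, which we take to be the left child. The required change of position is the piecewise linear map of $[0,1]$ that sends $\theta$ to $\sigma_0$. It moves each point by at most $|\theta-\sigma_0|$. So the arcs through any one point come from a subsegment of $I$ whose $\ell$-length is at most

$$2|\theta-\sigma_0|\,\ell(I)\le8\beta(I)+2\delta(t)\ell(I)=O(k(t)),$$

by (2) and Theorem 2. The crossing guarantee shows that there are $O(k(t))$ such arcs. Lemma 8 again applies.

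*Leaves.* A leaf cell $R$ has $O(q(R))$ terminals. Use a frame of width $q(R)$ to join the pairs that belong to the same edge. If $R$ contains a vertex, put it at the center of the rectangle. Lead its at most $\Delta$ edges through the frame, and then straight to the center.

Every edge of $G$ is now a polygonal curve. The frames and the inner rectangles of the leaves have disjoint interiors, and each is a union of unit squares. A unit square therefore meets $O(1)$ of these regions, and so it meets $O(1)$ curves. For large $K$, every leaf rectangle has sides longer than $2\sqrt\Lambda$. Hence any two vertices are more than $2\sqrt\Lambda$ apart in some coordinate.

Tile the plane with squares of side $\sqrt\Lambda$, in general position, and regard the tiles as the nodes of a mesh. The drawing lies within $O(\sqrt\tau)\times O(\sqrt\tau)$ tiles, and each tile contains at most one vertex. Replace every curve by the sequence of tiles that it visits, deleting loops. A side of a tile meets $O(\sqrt\Lambda)$ curves. The congestion is therefore $O(\sqrt\Lambda)=O(\sqrt{\log\tau\log\log\tau})$. □

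## 6 Applications

We first show that bounded-degree planar graphs fit the paradigm with $\tau=O(n)$. We then prove the lower bound and derive the remaining results.

### 6.1 Embedding planar graphs in a mesh

**Input:** A planar graph $G$ with $n\ge4$ vertices and maximum degree $\Delta$.

**Output:** An embedding of $G$ in a mesh with $O(n)$ nodes.

We use three known facts.

- $G$ is a subgraph of a planar triangulation with $O(n)$ vertices and maximum degree $O(\Delta+1)$ [KB97]. We replace $G$ by this triangulation.
- A triangulation is the contact graph of discs $D_v$ with disjoint interiors [Ko36]. The three discs of the outer face can be taken to have equal radii, with the other discs in the gap between them.
- In such a packing, the radii of tangent discs differ by at most a factor $C_\Delta$ that depends only on $\Delta$ [MP94].

Scale the outer discs to radius $1/10$, and center the packing in $Q_0$. Put each vertex at the center of its disc, and draw the edges straight. Let $r_v$ be the radius of $D_v$, and let $U_v$ be the concentric axis-parallel square of side $4r_v$. On $Q_0$, define

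$$w=1+\sum_v\frac{\mathbf 1_{U_v}}{r_v}.$$

**Lemma 10:** This drawing and density have the three properties of Section 2 with $\tau=O(n)$. The constants depend only on $\Delta$.

**Proof:** *Crossing guarantee.* The edge $uv$ lies in $D_u\cup D_v$, so it suffices to count the discs that meet a segment $I$. A disc with $r_v\le|I|$ that meets $I$ contributes at least $1$ to $\ell(I)$. Each larger disc that meets $I$ contains a disc of radius $|I|$ that also meets $I$. Comparing areas, there are $O(1)$ of these.

*Volume bound.* Fix $u$. For each $i\ge0$, there are $O(1)$ vertices $v$ with $2^ir_u\le r_v<2^{i+1}r_u$ such that $U_v$ meets $U_u$. Each has $|U_u\cap U_v|/(r_ur_v)\le16\cdot2^{-i}$. Summing over $i$ and $u$ gives $\int w^2=O(n)$.

*Resolution bound.* The scales $\rho>1/10$ contribute $O(1)$. Let $\rho\le1/10$, and let $v$ be $\rho$-crowded, so that $r_v<\rho$. Follow a simple path from $v$ towards an outer vertex, and stop when the radii first sum to at least $\rho$. All the vertices $u$ visited have $r_u\le C_\Delta\rho$ and lie within $O(\rho)$ of $v$. Thus each $u$ is visited from $O(1)$ members of any set whose pairwise distances exceed $\rho$. It follows that

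$$N(\rho)=O\Big(\sum_{u:\ r_u\le C_\Delta\rho}\frac{r_u}\rho\Big).$$

When we sum over the dyadic values of $\rho$, each vertex contributes $O(1)$. □

The total edge length is at most the congestion times the number of links. So Theorem 1 gives the following.

**Theorem 11:** Every $n$-vertex planar graph of bounded degree embeds in an $O(\sqrt n)\times O(\sqrt n)$ mesh with congestion $O(\sqrt{\log n\log\log n})$ and total edge length $O(n\sqrt{\log n\log\log n})$.

### 6.2 A lower bound on the total edge length

**Theorem 12:** For infinitely many $n$, there is an $n$-vertex planar graph of maximum degree four such that every one-to-one map $f$ of its vertices into $\mathbb Z^2$ satisfies
$$\sum_{uv\in E}\|f(u)-f(v)\|_1=\Omega\big(n\sqrt{\log n}\big).$$

**Proof:** Take a complete 4-ary tree whose nodes have heights $2,\dots,H$. Replace each node of height $i$ by a $2^i\times2^i$ mesh. For $i\ge3$, divide the bottom row of this mesh into four equal blocks. Match the $j$th block, in order, to the first half of the top row of the $j$th child. The graph is planar and has maximum degree four. Each height accounts for $4^H$ vertices, so $n=(H-1)4^H$.

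Let $W_i$ be the total length of the edges that lie in meshes of height $i$ or join them to their parents. Choose a uniformly random root-to-leaf path. Independently for each $i$, choose a uniformly random vertex $v_i$ in its mesh of height $i$.

Connect $v_i$ to $v_{i+1}$ through a uniformly random matching edge between their meshes. From each end of that edge, follow its column to the row of the chosen vertex, and then follow the row. Given the two meshes, any edge is used with probability $O(2^{-i})$. A given mesh of either height is chosen with probability $O(4^{i-H})$. Hence

$$\mathbb E\,\|f(v_i)-f(v_{i+1})\|_1=O\big(2^i4^{-H}(W_i+W_{i+1})\big).$$

Fix $i\ge3$, and choose $j$ uniformly from $\{2,\dots,i-1\}$. Given $v_i$, the vertex $v_j$ is uniform among $(i-2)4^i$ vertices. Their images are distinct lattice points, so their average distance from $f(v_i)$ is $\Omega(2^i\sqrt{i-2})$. This is the spreading constraint for the plane. By the triangle inequality,

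$$4^H\sqrt{i-2}=O\Big(\sum_{j\le i}2^{j-i}W_j\Big).$$

Summing over $i$ gives $\sum_jW_j=\Omega(4^HH^{3/2})=\Omega(n\sqrt{\log n})$. □

### 6.3 VLSI layout area

**Input:** A planar graph of maximum degree at most four.

**Output:** A *layout*, that is, a placement of the vertices on distinct grid points, with the edges routed along grid paths. Paths may cross, but they may not overlap or pass through other vertices. The cost is the area of the bounding rectangle.

**Theorem 13:** Every $n$-vertex planar graph of maximum degree at most four has a layout of area $O(n\log n\log\log n)$.

**Proof:** Take the embedding of Theorem 11, and let $z$ be its congestion. We apply the standard expansion. Replace each link by $z$ parallel tracks, and each node by a block of side $O(z)$. A block must connect at most $4z$ incoming tracks to one another, or to the four pins of a single vertex. This is done as in a crossbar, by giving each connection $O(1)$ private rows and columns. The area is $O(nz^2)$. □

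The tree of meshes requires area $\Omega(n\log n)$ [Lei84]. So Theorem 13 is optimal up to the factor $\log\log n$.

### 6.4 Crossing number and excluded minors

**Theorem 14:** Let $G$ have bounded degree and $n\ge4$ vertices, and let $N=n+\mathrm{cr}(G)$. Then $G$ embeds in an $O(\sqrt N)\times O(\sqrt N)$ mesh with congestion $O(\sqrt{\log N\log\log N})$. If its maximum degree is at most four, it has a layout of area $O(N\log N\log\log N)$. If $G$ excludes a fixed minor, both statements hold with $n$ in place of $N$.

**Proof:** Replace each crossing of an optimal drawing by a vertex of degree four, and apply Theorem 11. Concatenating the paths that make up each original edge, and deleting loops, does not increase the congestion. The area bound follows as in Theorem 13. Wood and Telle [WT07] proved that bounded-degree graphs with a fixed excluded minor have crossing number $O(n)$. This gives the last claim. □

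Every layout has area $\Omega(n+\mathrm{cr}(G))$. For graphs of degree at most four, the quantity $n+\mathrm{cr}(G)$ therefore determines the minimum area to within a factor of $O(\log n\log\log n)$. Planarization followed by recursive separation gives the factor $O(\log^2 n)$.
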